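# Minimax Kernel Change-Point Detection Under Arbitrary Covariance Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel change-point detection (KCPD) divides a document into topics without labelled data, but its guarantees assume that distant sentences are independent. Jia and Diaz-Rodriguez (2026) proved that for an $m$-dependent sequence of length $T$, with segments much longer than $\sqrt{T\log T}$, every true boundary has an estimated one within $O(\sqrt{T\log T})$. We replace $m$-dependence by a bound $\gamma(h)$ on the kernel autocovariance at lag $h$, which may decay arbitrarily slowly. We show that the same estimator recovers the exact number of changes and locates each change of fixed size within $O_p(1)$. We also determine, up to absolute constants and for every nonincreasing $\gamma$, the minimax probability of a segmentation error. For changes of fixed size, KCPD attains it without knowing $\gamma$. The critical segment length is $\sqrt T$ under pairwise $m$-dependence, and $T^{1/(1+\alpha)}$ when correlations decay like $h^{-\alpha}$ with $\alpha<1$. For small jumps $\Delta$ under pairwise $m$-dependence, optimally tuned KCPD loses a factor of exact order $\log^2(1/\Delta)$, which a two-stage estimator avoids.

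## 1 Introduction

Retrieval and summarization systems often begin by cutting a document into topical segments. One way to do this without supervision is to embed each sentence and look for changes in the distribution of the embeddings. KCPD does so by penalized least squares in a reproducing kernel Hilbert space (RKHS) (Harchaoui and Cappé, 2007; Arlot et al., 2019).

Sentences are dependent, and a theory for this method has to allow for that. Jia and Diaz-Rodriguez (2026), henceforth JD, study KCPD under $m$-dependence. Their localization theorem (their Theorem 4.12) places an estimated boundary within $O(\sqrt{T\log T})$ of each true one. It requires segments of length $\gg\sqrt{T\log T}$, jumps bounded away from zero, and a separate detectability condition on intervals that contain several changes. It does not exclude spurious boundaries. Finite memory is also a strong hypothesis for language, where measured correlations decay like a power of the lag (Álvarez-Lacalle et al., 2006; Mikhaylovskiy and Churilov, 2023).

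This paper asks what can be guaranteed when the only information about dependence is a bound $\gamma(h)$ on the kernel autocovariance. Let $v(n)$ be the average of $\gamma(0),\dots,\gamma(n-1)$, and normalize the kernel to be at most one. Suppose there are at most $\bar K$ changes, of size at least $\Delta$ and at least $\ell$ apart. Call it an error to miscount them or to misplace one by $r$ or more. We prove that the smallest achievable worst-case error probability is of order
$$
\min\Big\{1,\ \frac1{\Delta^2}\Big(\frac T\ell\,v(\ell)+\bar K\,v(r)\Big)\Big\}.
$$

**Contributions.** We prove (i) a finite-sample localization theorem for KCPD, with exact recovery of the number of changes, that needs no independence, mixing or summability of covariances; (ii) as a special case, $O_p(1)$ localization under the hypotheses of JD, without their condition on mixed intervals; (iii) the minimax formula above, for every envelope $\gamma$; and (iv) the exact order of the worst-case error of KCPD itself under pairwise $m$-dependence.

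## 2 Related Work

**Change-point detection methods.** For independent data, Arlot et al. (2019) prove an oracle inequality for KCPD. Garreau and Arlot (2018) prove that it recovers the number $K$ of changes with localization error $O(K\log T/\Delta^2)$. For scalar independent sub-Gaussian data, penalized least squares is analyzed by Wang et al. (2020), and optimal rates are given by Verzelen et al. (2023). Like these last two papers, we study a minimizer by comparing it with local modifications of itself.

**Theoretical results beyond independence.** KCPD under $m$-dependence is treated by JD and by Diaz-Rodriguez and Jia (2025), who also address the number of changes. Recent work on other procedures covers regenerating Markov chains (Banerjee et al., 2026) and mixing functional time series (Bücher and Decker, 2026).

That a fixed change can be located within $O_p(1)$ under long memory is known in other settings. Lavielle and Moulines (2000) show it for a fixed number of scalar mean shifts, with segments proportional to $T$. Ben Hariz et al. (2007) show it for one nonparametric change under polynomial decay of correlations, and obtain the rate $\Delta^{-2/\alpha}$ for small jumps. Khaleghi and Ryabko (2012) give consistency results for stationary ergodic segments. Cho and Kirch (2022) allow many scalar changes under general conditions on the maximal standardized partial sum, and point to the lack of lower bounds beyond independent sub-Gaussian noise. We know of no earlier minimax result for multiple changes under a covariance constraint alone.

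**Maxima of weakly correlated sums.** Our upper bounds use the chaining argument of Rademacher (1922) and Menshov (1923) and the covering proof of the maximal ergodic inequality. Narayanan (2022) showed that the Rademacher–Menshov logarithm occurs for pairwise independent random walks. Our lower bound for KCPD needs a stationary example. We build one from the sequence $1/s$, which underlies the classical Menshov-type examples, and from the inversion of the arcsine law used by Krivine (1979).

## 3 Preliminaries and Problem

We observe $Y_1,\dots,Y_T\in\mathbb R^d$. Intervals are sets of consecutive integers. The change points $0=\tau_0<\tau_1<\dots<\tau_{K+1}=T$ define *blocks* $B_k=(\tau_{k-1},\tau_k]$, the shortest of which has length $\ell_T$. Put $g_k=\min(|B_k|,|B_{k+1}|)$.

Let $\kappa$ be a measurable positive semidefinite kernel with separable RKHS and feature map $\phi$. Write
$$
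Z_t=\phi(Y_t),\qquad \varepsilon_t=Z_t-\mathbb EZ_t,\qquad S_I=\sum_{t\in I}\varepsilon_t,\qquad \bar Z_I=\frac1{|I|}\sum_{t\in I}Z_t .
$$
The mean $\mathbb EZ_t$ equals $\mu_k$ on $B_k$, and the jumps $\Delta_k=\|\mu_{k+1}-\mu_k\|$ are positive. The goal is to estimate $K$ and $\tau_1,\dots,\tau_K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Penalized segmentation criterion.** The cost of an interval is
$$
\widehat C(I)=\sum_{t\in I}\kappa(Y_t,Y_t)-\frac1{|I|}\sum_{s,t\in I}\kappa(Y_s,Y_t)=\sum_{t\in I}\|Z_t-\bar Z_I\|^2 .
$$
Fix a penalty $\beta>0$ and an integer $1\le\delta\le T$. A partition of $(0,T]$ into intervals, called *segments*, is *admissible* if every segment has length at least $\delta$. The KCPD estimator $(\widehat\tau_1,\dots,\widehat\tau_{\widehat K})$ is any minimizer of
$$
\sum_{k=1}^{K'+1}\widehat C\big((\tau'_{k-1},\tau'_k]\big)+\beta K'
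$$
over admissible partitions. This is the estimator of JD. The choice $\delta=1$ gives unconstrained KCPD.

## 4 KCPD Under Covariance Decay

We work under four assumptions.

**Assumption 4.1 (stationary blocks).** If $I$ and $I'$ are intervals of equal length in the same block, then $(Y_t)_{t\in I}$ and $(Y_t)_{t\in I'}$ have the same law.

**Assumption 4.2 (kernel).** $\kappa(y,y)\le M$ for all $y$.

**Assumption 4.3 (covariance envelope).** There is a nonincreasing $\gamma:\{0,1,\dots\}\to[0,1]$ with $\gamma(0)=1$ such that $|\mathbb E\langle\varepsilon_s,\varepsilon_t\rangle|\le M\gamma(|s-t|)$ whenever $s$ and $t$ lie in the same block.

**Assumption 4.4 (tuning).** $9\delta\le\ell_T$, and $1300\,\beta\le g_k\Delta_k^2$ for $1\le k\le K$.

Assumption 4.2 gives $\|\varepsilon_t\|\le2\sqrt M$ and $\mathbb E\|\varepsilon_t\|^2\le M$, so some envelope always exists. Dependence between different blocks is unrestricted. Assumption 4.4 allows small jumps between long blocks alongside large jumps between short ones.

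Call a sequence *pairwise $m$-dependent* if $Y_s$ and $Y_t$ are independent for $|s-t|>m$. Call it *jointly $m$-dependent* if $(Y_t)_{t\le s}$ and $(Y_t)_{t>s+m}$ are independent for every $s$. JD word their assumption in the first way, while their concentration argument uses joint independence. Either version implies Assumption 4.3 with $\gamma_m(h)=\mathbf 1\{h\le m\}$.

Define $\Gamma(n)=\sum_{h=0}^{n-1}\gamma(h)$ and $v(n)=\Gamma(n)/n$. For an interval $I$ inside a block, and for $n'\le n$,
$$
\mathbb E\|S_I\|^2\le2M|I|\,\Gamma(|I|),\qquad v(n)\le v(n')\le\frac n{n'}\,v(n). \tag{1}
$$
Our bounds for KCPD contain the factor
$$
\Lambda(x)=\min\{\Theta_\gamma,\ \log(e+x)\}^2,\qquad \Theta_\gamma=\sup_{j\ge0}\sum_{i=0}^j\sqrt{\Gamma(2^i)/\Gamma(2^j)}\in[1,\infty].
$$
It is bounded when $x$ is bounded. For $\gamma(h)=(1+h)^{-\alpha}$ with $0<\alpha<1$, it is bounded in terms of $\alpha$ alone, because $n^{1-\alpha}\le\Gamma(n)\le n^{1-\alpha}/(1-\alpha)$.

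### 4.1 Theoretical Results

JD control the deviation of each segment cost from its mean, which can be of order $\sqrt T$. Much of that deviation cancels when two partitions are compared, so we control the sums $S_I$ instead. Put $\eta=\beta/200$ and
$$
\mathcal E=\big\{\|S_I\|^2\le\eta\max(|I|,\delta)\ \text{ for every interval $I$ inside a block}\big\}.
$$

**Lemma 4.5 (uniform deviation).** Under Assumptions 4.1–4.4, with $n_0=\max(\delta,\lceil\beta/M\rceil)$,
$$
\Pr(\mathcal E^c)\le C\,\frac{MT}{\beta}\,v(n_0)\,\Lambda\Big(\frac{M\delta}\beta\Big). \tag{2}
$$

The next statement is deterministic.

**Proposition 4.6 (structure of minimizers).** Let Assumption 4.4 hold. On $\mathcal E$, every minimizer has $\widehat K=K$. If $\widehat\tau_k\ne\tau_k$, the interval $U=(\min(\tau_k,\widehat\tau_k),\max(\tau_k,\widehat\tau_k)]$ satisfies $|U|\le g_k/9$ and $\|S_U\|>|U|\Delta_k/4$.

*A boundary can be displaced only across a stretch on which the average noise exceeds a quarter of the jump.*

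**Theorem 4.7 (number and location of the changes).** Let Assumptions 4.1–4.4 hold. Then $\widehat K=K$ on the event $\mathcal E$, whose probability is controlled by (2). For every $1\le k\le K$ and every integer $r\ge1$,
$$
\Pr\big(\mathcal E,\ |\widehat\tau_k-\tau_k|\ge r\big)\le C\,\frac M{\Delta_k^2}\,v(r)\,\Lambda\Big(\frac M{\Delta_k^2}\Big). \tag{3}
$$

*The right side of (3) does not involve $T$, $K$, $\beta$ or $\delta$. It tends to zero as $r\to\infty$ whenever $\gamma(h)\to0$, however slowly.*

The hypotheses of JD imply those of the following corollary. In particular, their signal dominance condition gives $\min_k\Delta_k^2>2\beta/\delta$, which keeps the jumps away from zero.

**Corollary 4.8 (the setting of JD).** Let Assumptions 4.1 and 4.2 hold for a pairwise $m$-dependent sequence, with $m$ and $M$ fixed. Suppose that $\beta$ and $\delta$ are of order $\sqrt{T\log T}$, that $\ell_T/\sqrt{T\log T}\to\infty$, and that the jumps are bounded away from zero. Then $\Pr(\widehat K=K)\to1$, each error $|\widehat\tau_k-\tau_k|$ is $O_p(1)$, and
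$$
\max_k|\widehat\tau_k-\tau_k|=O_p(K)=o_p\big(\sqrt{T/\log T}\big).
$$

Under joint $m$-dependence, Proposition 4.6 gives exponential bounds.

**Proposition 4.9 (joint $m$-dependence).** Let Assumptions 4.1, 4.2 and 4.4 hold for a jointly $m$-dependent sequence, and put $\sigma^2=(m+1)M$. Then the right sides of (2) and (3) may be replaced by $2T^2e^{-c\beta/\sigma^2}$ and $Ce^{-cr\Delta_k^2/\sigma^2}$.

*With joint independence, a penalty of order $\sigma^2\log T$ suffices, and the largest error grows like $\log K$.*

We now show that no method has such guarantees when only covariances are controlled. Fix an envelope $\gamma$, integers $r,\ell,\bar K,T$ and a real $\Delta$ with
$$
r\ge1,\qquad \ell\ge9r,\qquad \bar K\ge2,\qquad T\ge12\bar K\ell,\qquad 0<\Delta\le\sqrt M/8 .
$$
Fix a kernel that satisfies Assumption 4.2 and has two points $y_+,y_-$ with $\|\phi(y_+)-\phi(y_-)\|^2\ge M$. The Gaussian kernel on $\mathbb R^d$ and the cosine kernel on the sphere both qualify, with $M=1$.

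Let $\mathcal P$ be the set of laws satisfying Assumptions 4.1 and 4.3 with $0\le K\le\bar K$, $\ell_T\ge\ell$ and all $\Delta_k\ge\Delta$. For any estimator $\widetilde{\boldsymbol\tau}$ with $\widetilde K$ change points, define
$$
R(\widetilde{\boldsymbol\tau})=\sup_{P\in\mathcal P}P\Big(\widetilde K\ne K\ \text{ or }\ \max_k|\widetilde\tau_k-\tau_k|\ge r\Big),
\qquad
\Psi=\frac M{\Delta^2}\Big(\frac T\ell\,v(\ell)+\bar K\,v(r)\Big).
$$

**Theorem 4.10 (minimax error probability).** For every envelope $\gamma$,
$$
c\min(1,\Psi)\le\inf_{\widetilde{\boldsymbol\tau}}R(\widetilde{\boldsymbol\tau})\le C\min(1,\Psi).
$$
KCPD with $\delta=\lfloor\ell/9\rfloor$ and $\beta=\ell\Delta^2/1300$ satisfies $R\le C\Lambda(M/\Delta^2)\Psi$.

*This tuning does not use $\gamma$. It is minimax optimal in order for all envelopes at once when $M/\Delta^2$ is bounded, and for all jump sizes when $\Theta_\gamma<\infty$.*

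With $M=1$, the minimax error tends to zero if and only if both conditions in the relevant row hold.

| Envelope $\gamma(h)$ | Segment length | Localization radius |
|---|---|---|
| $\mathbf 1\{h\le m\}$ | $\ell\gg\sqrt{(m+1)T}/\Delta$ | $r\gg(m+1)\bar K/\Delta^2$ |
| $(1+h)^{-1}$ | $\ell\gg\sqrt{T\log T}/\Delta$ | $r\gg(\bar K/\Delta^2)\log(\bar K/\Delta^2)$ |
| $(1+h)^{-\alpha}$, $0<\alpha<1$ | $\ell\gg(T/\Delta^2)^{1/(1+\alpha)}$ | $r\gg(\bar K/\Delta^2)^{1/\alpha}$ |

For $\gamma_m$, the factor $\Lambda(M/\Delta^2)$ grows as $\Delta\to0$. Our last result shows that KCPD does incur this loss.

**Theorem 4.11 (exact error of KCPD).** For $\gamma=\gamma_m$, with the infimum taken over deterministic tunings,
$$
c\min\Big\{1,\Psi\log^2\frac M{\Delta^2}\Big\}\le\inf_{\beta,\delta}R(\mathrm{KCPD})\le C\min\Big\{1,\Psi\log^2\frac M{\Delta^2}\Big\}.
$$

*Least squares examines every possible cut, and uncorrelated noise can concentrate its effect near one of them. The estimator attaining Theorem 4.10 examines only a grid.*

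**Remark.** For $\gamma=\gamma_m$, every law used in our lower bounds is pairwise $m$-dependent. Theorems 4.10 and 4.11 therefore remain true when $\mathcal P$ is restricted to such laws. For fixed jumps, $\sqrt T$ is thus the exact critical spacing under the dependence assumption as JD word it.

## 5 Instantiation for Text Segmentation

Let $Y_t$ be the unit-norm embedding of sentence $t$, as in the Embed-KCPD method of JD. Within a block, $\mathbb E\langle\varepsilon_s,\varepsilon_t\rangle=\mathbb E\kappa(Y_s,Y_t)-\|\mu_k\|^2$. Thus $\gamma(h)$ bounds the gap between the average similarity of two sentences at distance $h$ and that of two independent sentences on the same topic.

Theorem 4.7 covers two practical choices that JD note lie outside their theory. The first is the cosine kernel: we need only that adjacent topics have different mean embeddings. The second is a penalty $C_0\sqrt{T\log T}$ with a small constant $C_0$. For a summable envelope, $\delta=1$ and any $C_0>0$, the bound (2) is $O(1/\log T)$.

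If instead $\gamma(h)=(1+h)^{-\alpha}$ with $\alpha<1$, the bound (2) with $\delta=1$ tends to zero when $\beta\gg T^{1/(1+\alpha)}$. These are worst-case statements with unoptimized constants, and we report no experiments.

## 6 Conclusion

For stationary blocks, covariance decay at any rate allows KCPD to count and locate sufficiently separated changes. The average covariance $v$ determines the minimax error probability up to absolute constants. The optimal tuning uses lower bounds on segment length and jump size, and we have not addressed choosing it from the data.

## Impact Statement

This work is a mathematical analysis of segmentation methods and uses no data. We foresee no specific societal risk arising from it.

## A Proofs

### A.1 Auxiliary Results

For an interval $J$ inside a block, let $W_J$ be the maximum of $\|S_I\|$ over intervals $I\subset J$.

**Lemma A.1 (truncated chaining).** If $|J|\le n=2^j$ and $x>0$, then
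$$
\mathbb E(W_J-x)_+^2\le CMn\,\Gamma(n)\,\Lambda(Mn^2/x^2).
$$

*Proof.* Pad the noise on $J$ with zeros to length $n$. Let $V_i$ be the largest $\|S_I\|$ among the $2^{j-i}$ dyadic cells of length $2^i$. Summing (1) over these cells gives $\mathbb EV_i^2\le2Mn\Gamma(2^i)$.

Let $i_0$ be the largest $i\in\{0,\dots,j\}$ with $4\sqrt M(2^i-1)\le x$. An initial part of $J$ consists of at most one cell from each level $i\ge i_0$ and fewer than $2^{i_0}$ further points. Every subinterval is a difference of two initial parts, so $W_J\le x+2\sum_{i=i_0}^jV_i$. By Minkowski's inequality,
$$
\mathbb E(W_J-x)_+^2\le8Mn\Gamma(n)\min(\Theta_\gamma,\ j-i_0+1)^2 .
$$
Either $i_0=j$ or $2^{j-i_0}<8\sqrt M\,n/x$, which gives the claim. ∎

This proof uses only $\|\varepsilon_t\|\le2\sqrt M$, the first bound in (1), and the monotonicity of $\Gamma$.

**Lemma A.2 (maximal inequality).** If $X_1,\dots,X_{2N}$ is a nonnegative stationary sequence and $y>0$, then
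$$
\Pr\Big(\max_{j\le N}\frac1j\sum_{i=1}^jX_i>y\Big)\le\frac{2\,\mathbb EX_1}y .
$$

*Proof.* Call $s\le N$ bad if some interval of length at most $N$ starting at $s$ has average above $y$. Working from the left, cover the bad points by disjoint intervals of this kind. Then $y\cdot\#\{\text{bad points}\}\le\sum_{i\le2N}X_i$. Take expectations and use stationarity. ∎

### A.2 Proof of Lemma 4.5

An interval with $|I|\le\eta/(4M)$ satisfies $\|S_I\|^2\le4M|I|^2\le\eta|I|$. We may therefore ignore intervals and blocks of at most this length.

Let $n$ be the largest power of two not exceeding $\max(\delta,\eta/(4M))$, so that $n\le n_0\le Cn$. Every remaining block has length at least $n$. Cut each into cells of length $n$, the last possibly shorter. This gives at most $2T/n$ cells $J$.

A remaining interval $I$ has $\max(|I|,\delta)\ge n$. It consists of cells of length $n$ and at most two subintervals of cells. By Cauchy–Schwarz,
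$$
\|S_I\|\le\Big(\frac{|I|}n\sum_J\|S_J\|^2\Big)^{1/2}+2\max_JW_J .
$$
Hence $\mathcal E$ holds if $\sum_J\|S_J\|^2\le\eta n/4$ and $\max_JW_J\le\sqrt{\eta n}/4$.

By (1) and Markov's inequality, the first condition fails with probability at most $8MTv(n)/\eta$. By Lemma A.1 with $x=\sqrt{\eta n}/8$ and a union bound, the second fails with probability at most $CMTv(n)\Lambda(64Mn/\eta)/\eta$. Since $v(n)\le Cv(n_0)$ and $Mn/\eta\le\max(200M\delta/\beta,1/4)$, we obtain (2). ∎

### A.3 Proof of Proposition 4.6

Give each estimated segment $E$ the value $\bar Z_E$. The resulting fit minimizes the residual sum of squares plus the penalty, over all admissible partitions and all choices of values. We repeatedly use
$$
\sum_{t\in I}\|Z_t-\theta\|^2=\widehat C(I)+|I|\,\|\bar Z_I-\theta\|^2. \tag{4}
$$
The *price* of a modification is the increase it causes in the residual sum of squares. If a segment $E$ lies inside $B_k$, changing its value to $\mu_k$ has price $\|S_E\|^2/|E|\le\eta$.

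**Step 1: each block has its own segment.** Two adjacent segments cannot lie in the same block, since merging them would have price at most $2\eta<\beta$. So at most three segments meet $B_k$. Choose one, $E_k$, with $|E_k\cap B_k|\ge|B_k|/3$, and call its value $\theta_k$.

Remove $\delta$ points from each end of $E_k\cap B_k$. The remaining interval $I$ has $|I|\ge|B_k|/9\ge\delta$. Making $I$ a separate segment is admissible and adds $2\beta$ to the penalty, so $|I|\|\bar Z_I-\theta_k\|^2\le2\beta$. Therefore
$$
\|\theta_k-\mu_k\|\le\frac{3(\sqrt{2\beta}+\sqrt\eta)}{\sqrt{|B_k|}}\le4.5\sqrt{\frac\beta{|B_k|}}\le\frac{\min(\Delta_{k-1},\Delta_k)}8, \tag{5}
$$
where $\Delta_0=\Delta_{K+1}=\infty$. In particular $\theta_k\ne\theta_{k+1}$. Thus $E_1,\dots,E_{K+1}$ are distinct and ordered from left to right, and $E_k$ meets no block other than $B_k$ and its two neighbours.

**Step 2: the values $\theta_k$ are accurate.** Suppose $U=E_k\cap B_{k+1}$ has length $u\ge1$. The segment $E'$ following $E_k$ either equals $E_{k+1}$ or lies inside $B_{k+1}$. If $E'=E_{k+1}$, put $\theta'=\theta_{k+1}$. Otherwise change its value to $\theta'=\mu_{k+1}$, at price at most $\eta$.

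Now transfer $U$ from $E_k$ to $E'$, which is admissible. If $\|S_U\|\le u\Delta_k/4$, then (5) gives
$$
\|\bar Z_U-\theta_k\|\ge\tfrac58\Delta_k,\qquad\|\bar Z_U-\theta'\|\le\tfrac38\Delta_k, \tag{6}
$$
and by (4) the transfer saves at least $u\Delta_k^2/4$. Optimality therefore implies
$$
\|S_U\|>u\Delta_k/4,\qquad\text{or}\qquad E'\ne E_{k+1}\ \text{ and }\ u\Delta_k^2\le4\eta. \tag{7}
$$
In both cases $u\Delta_k\le4\sqrt{\eta\max(u,\delta)}$, and so
$$
\max(u,\delta)\le\max(\delta,16\eta/\Delta_k^2)\le g_k/9\le|E_k|/3. \tag{8}
$$
It follows that $\|\sum_{t\in U}(Z_t-\mu_k)\|\le u\Delta_k+\|S_U\|\le5\sqrt{\eta|E_k|/3}$. The mirror argument applies to $E_k\cap B_{k-1}$. Adding the contribution of $E_k\cap B_k$ gives
$$
|E_k|\,\|\theta_k-\mu_k\|\le(1+10/\sqrt3)\sqrt{\eta|E_k|}\le7\sqrt{\eta|E_k|}.
$$
So changing the value of $E_k$ to $\mu_k$ has price at most $49\eta$.

**Step 3: there are no other segments.** Suppose $j\ge1$ segments lie between $E_k$ and $E_{k+1}$. At most one of them, say $E$, meets both $B_k$ and $B_{k+1}$. If it exists, put $n=|E|$, $s=\sqrt{\eta n}$, $I=E\cap B_k$ and $i=|I|$. By symmetry assume $i\le n/2$. Both parts of $E$ have noise sums of norm at most $s$.

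Giving all of $E$ the value $\mu_{k+1}$ has price at most $(i\Delta_k+2s)^2/n$. If $i\Delta_k\le8s$, this is at most $100\eta$. If $i\Delta_k>8s$, we further change the value on $I$ to $\mu_k$, which saves at least $i\Delta_k^2-2s\Delta_k$. The net price is then at most
$$
\big(\tfrac12i\Delta_k^2+2s\Delta_k+4\eta\big)-\big(i\Delta_k^2-2s\Delta_k\big)\le4\eta .
$$

Give every other intermediate segment the mean of its block, and give $E_k,E_{k+1}$ the values $\mu_k,\mu_{k+1}$. On these $j+2$ segments the new fit equals $\mu_k$ up to some point and $\mu_{k+1}$ afterwards. It thus forms two segments, which are admissible because they contain $E_k$ and $E_{k+1}$. The total price is at most $(98+100j)\eta<j\beta$, while the penalty falls by $j\beta$. This contradicts optimality.

If $j\ge1$ segments precede $E_1$, they lie in $B_1$ and can be merged with $E_1$ at price at most $(49+j)\eta<j\beta$. The same holds after $E_{K+1}$. Hence $\widehat K=K$.

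In Step 2 we now always have $E'=E_{k+1}$. So (7), (8) and their mirror images give the assertions about $U$. ∎

### A.4 Proofs of Theorem 4.7 and Corollary 4.8

Only (3) remains to be proved. By Proposition 4.6 we may assume $r\le g_k/9$. Let $n$ be the largest power of two not exceeding $r$, and put $N=\lceil g_k/(9n)\rceil$. The cells $J_i=(\tau_k+(i-1)n,\tau_k+in]$, $i\le2N$, lie in $B_{k+1}$.

Suppose that $\mathcal E$ holds and $u=\widehat\tau_k-\tau_k\ge r$. Then $j=\lceil u/n\rceil\le N$ and $u\ge jn/2$. Proposition 4.6 gives $\sum_{i\le j}W_{J_i}>jn\Delta_k/8$. With $x=n\Delta_k/16$, Jensen's inequality yields
$$
\frac1j\sum_{i\le j}(W_{J_i}-x)_+^2>x^2 .
$$
By Lemmas A.2 and A.1, the probability that this holds for some $j\le N$ is at most $CMv(n)\Lambda(256M/\Delta_k^2)/\Delta_k^2$. Since $v(n)\le2v(r)$ and displacement to the left is symmetric, (3) follows.

In Corollary 4.8, Assumption 4.4 holds for large $T$, both factors $\Lambda$ are bounded, and $v(n)\le(m+1)/n$. So (2) is $O(1/\log T)$ and (3) is $O(1/r)$, uniformly in $k$. A union bound and $K\le T/\ell_T$ finish the proof. ∎

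### A.5 Proof of Proposition 4.9

We use Theorem 3.5 of Pinelis (1994). It states that a martingale in a separable Hilbert space, started at zero and with $n$ increments of norm at most $b$, has maximal norm at least $x$ with probability at most $2e^{-x^2/(2nb^2)}$.

Split an interval $J$ inside a block into its residue classes modulo $m+1$, of sizes $n_i$. Within a class the $\varepsilon_t$ are independent, so the maximal partial sum has sub-Gaussian norm at most $C\sqrt{Mn_i}$. By the triangle and Cauchy–Schwarz inequalities, $W_J$ has sub-Gaussian norm at most $C\sigma\sqrt{|J|}$. Thus
$$
\Pr(W_J>x)\le2e^{-cx^2/(\sigma^2|J|)} .
$$
A union bound over intervals gives the first claim.

On $\mathcal E$, an error in $[2^ir,2^{i+1}r)$ forces $W_J>2^ir\Delta_k/4$, where $J$ consists of the at most $2^{i+1}r$ points of $B_k$, or of $B_{k+1}$, nearest to the change. The total probability is at most $4\sum_{i\ge0}\exp(-c2^ir\Delta_k^2/\sigma^2)$. As it is also at most one, the second claim follows. ∎

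### A.6 Additional Results for Theorems 4.10 and 4.11

Put $D=\|\phi(y_+)-\phi(y_-)\|$ and $a=2\Delta/D$. Since $M\le D^2\le4M$, we have $\Delta/\sqrt M\le a\le2\Delta/\sqrt M\le1/4$.

**Two-valued data.** Let $f_t\in\{0,a\}$ be a deterministic signal. Let $(u_t)$ be a centered stationary process with $|u_t|\le3/4$ and $|\mathrm{Cov}(u_0,u_h)|\le\gamma(h)$. Given $u$, draw independent signs $\zeta_t$ with means $f_t+u_t$, and set $Y_t=y_{\zeta_t}$. Then $Z_t$ equals a constant plus $\zeta_t(\phi(y_+)-\phi(y_-))/2$.

The change points are those of $f$, every jump has size $\Delta$, and the blocks are stationary. For $s\ne t$,
$$
\mathbb E\langle\varepsilon_s,\varepsilon_t\rangle=\tfrac14D^2\,\mathrm{Cov}(u_s,u_t),
$$
so Assumption 4.3 holds. Uncorrelated two-valued variables are independent, so for $\gamma=\gamma_m$ the data are pairwise $m$-dependent.

**Bursts.** Fix an integer $L$ and $p\in(0,1)$. Independently, declare each interval of $\mathbb Z$ of length between $1$ and $L$ *active* with probability $p$, and give it an independent uniform sign. Keep the active intervals that meet no other active interval. Let $b_t$ be $a$ times the sign of the kept interval containing $t$, and zero if there is none.

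The next lemma cancels the excess covariance of these bursts.

**Lemma A.3 (masking).** If $p\le v(L)/(12a^2L^2)$, there is a centered stationary process $w$, independent of the burst construction, such that $|w_t|\le1/2$ and the covariance of $b+w$ at every lag $h$ lies in $[0,\gamma(h)]$.

*Proof.* Let $p_n\le p$ be the probability that a given interval of length $n$ is kept. Because the signs are independent,
$$
\mathrm{Cov}(b_0,b_h)=a^2\sum_{n\le L}np_n(1-h/n)_+ .
$$

For each $n\le L$ we build a stationary sign process $w^{(n)}$. Draw $N\in\{1,2,\dots,\infty\}$ with $\Pr(N>h)=\gamma(h)$. Put $N_n=\min(N,n)$, so that $\mathbb EN_n=\Gamma(n)$. Tile $\mathbb Z$ by cells of length $n$, with an independent uniform shift. Cut every cell in the same way into $\nu=\lceil n/N_n\rceil$ runs of length at most $N_n$. Independently in each cell, give the runs signs drawn without replacement from $\nu$ pluses and $\nu$ minuses.

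Given $N$, different runs of one cell have correlation $-\rho$, where $\rho=1/(2\nu-1)\in[N_n/(3n),1]$. Hence
$$
\mathrm{Cov}(w^{(n)}_0,w^{(n)}_h)=d_n(h)-\bar\rho_n(1-h/n)_+,
$$
where $\bar\rho_n=\mathbb E\rho\ge v(n)/3$ and
$$
d_n(h)=\mathbb E\big[(1+\rho)\mathbf 1\{0\text{ and }h\text{ lie in the same run}\}\big]\in[0,2\gamma(h)].
$$

Put $\pi_n=4a^2np_n/\bar\rho_n$. Then $\sum_n\pi_n\le12a^2pL^2/v(L)\le1$. Let $w=w^{(n)}/2$ with probability $\pi_n$, and $w=0$ with the remaining probability. The terms in $(1-h/n)_+$ cancel, and the covariance of $b+w$ is $\frac14\sum_n\pi_nd_n(h)$. ∎

### A.7 Proof of Theorem 4.10

The bound for KCPD follows from Theorem 4.7 and a union bound, since $n_0\ge\delta\ge\ell/18$ and $M\delta/\beta\le CM/\Delta^2$. In Steps 1 and 2 we use two-valued data with $u=b+w$ from Lemma A.3. Together these steps give the lower bound.

**Step 1: lower bound for counting.** Take $L=2\ell$ and
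$$
p=\min\Big\{\frac{v(L)}{12a^2L^2},\ \frac1{4LT}\Big\}.
$$
At most $2LT$ intervals of length at most $L$ meet $(0,T]$. With probability at least $1/2$, none of them is active.

Let $\mathcal I$ be the set of intervals $(x,z]$ with $\ell\le x\le T-3\ell$ and $\ell<z-x\le2\ell$. Then $|\mathcal I|\ge\ell T/2$. Let $P_0$ and $P_I$ be the laws of the data for $f=0$ and $f=a\mathbf 1_I$. All of them belong to $\mathcal P$. Let $Q_I$ be the law of the data when the conditional mean of $\zeta$ is $a\mathbf 1_I+w$.

The event that no active interval meets $(0,T]$ gives $P_I\ge Q_I/2$. The disjoint events that $I$ is the only such interval, and has positive sign, give $P_0\ge(p/4)\sum_{I\in\mathcal I}Q_I$.

If $Q_I(\widetilde K=0)\ge1/2$ for some $I$, the error probability under $P_I$ is at least $1/4$. Otherwise the error probability under $P_0$ is at least $p|\mathcal I|/8$. In both cases,
$$
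R\ge c\min\Big\{1,\frac{Tv(\ell)}{\ell a^2}\Big\}.
$$

**Step 2: lower bound for localization.** Take $L=5r$ and $p=\min\{v(L)/(12a^2L^2),1/(100r^2)\}$. For $1\le k\le\bar K$, put $o_k=2k\ell$ and $V_k=(o_k,o_k+5r]$. Draw the $\tau_k$ independently, each uniform on the union of the two *zones* $(o_k,o_k+r]$ and $(o_k+3r,o_k+4r]$. Let $f$ start at $0$ and alternate between $0$ and $a$ at these points. For every draw, the law of the data belongs to $\mathcal P$.

Let $F_k$ be the event that exactly one active interval $(x,z]$ meets $V_k$, and that

- $x$ lies in the zone that does not contain $\tau_k$;
- $z\in(o_k+4r,o_k+5r]$;
- its sign $s$ is the sign of the $k$th jump of $f$.

At most $50r^2$ intervals of length at most $L$ meet $V_k$, so $\Pr(F_k)\ge r^2p/4$. None of them meets another $V_{k'}$, so the events $F_k$ are independent.

On $F_k$, the restriction of $f+b$ to $V_k$ is a constant plus
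$$
sa\big(\mathbf 1\{t>\tau_k\}+\mathbf 1\{t>x\}-\mathbf 1\{t>z\}\big),
$$
which is symmetric in $\tau_k$ and $x$. At the first $k$ for which $F_k$ occurs, move the change point to $x$ and exchange the activity and sign marks of $(x,z]$ and $(\tau_k,z]$. This is a measure-preserving involution of $\bigcup_kF_k$. It leaves $f+b$ unchanged, and hence also the conditional law of the data.

The involution moves $\tau_k$ by more than $2r$, so no output is correct for both configurations. Therefore
$$
R\ge\tfrac12\Pr\Big(\bigcup_kF_k\Big)\ge\tfrac12\big(1-e^{-\bar Kr^2p/4}\big)\ge c\min\Big\{1,\frac{\bar Kv(r)}{a^2}\Big\}.
$$

**Step 3: an estimator without the factor $\Lambda$.** Put $n=\lfloor\ell/9\rfloor\ge r$ and $J_i=((i-1)n,in]$. For $2\le i<\lfloor T/n\rfloor$, flag $i$ if $\|\bar Z_{J_{i+1}}-\bar Z_{J_{i-1}}\|>\Delta/2$. For each maximal run of consecutive flagged indices, with first index $i$, put $\theta=\bar Z_{J_{i-1}}$ and $\theta'=\bar Z_{J_{i+2}}$. Output a minimizer of
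$$
\sum_{s\le t}\big(\|Z_s-\theta\|^2-\|Z_s-\theta'\|^2\big)\qquad\text{over } t\in r\mathbb Z\cap[(i-2)n,(i+2)n].
$$
If this calls for data beyond $T$ or does not produce a partition, output no change points.

Let $\mathcal G$ be the event that $\|S_{J_i}\|\le n\Delta/8$ for every cell inside a block. By (1),
$$
\Pr(\mathcal G^c)\le\frac Tn\cdot\frac{128Mv(n)}{\Delta^2}\le C\,\frac{MTv(\ell)}{\ell\Delta^2}.
$$

Work on $\mathcal G$, and define $i_k$ by $\tau_k\in J_{i_k}$. Each $i_k$ is flagged, every flagged index is within one of some $i_k$, and $i_{k+1}-i_k\ge9$. So there are exactly $K$ runs, and the $k$th starts at $i_k-1$ or $i_k$. Its values $\theta,\theta'$ are within $\Delta/8$ of $\mu_k,\mu_{k+1}$. Its search range contains the nearest multiples of $r$ on either side of $\tau_k$, which we call $t^-\le\tau_k\le t^+$.

Suppose the output is $t\ge\tau_k+r$. Then $U=(t^+,t]$ is a nonempty union of at most $N=\lfloor3n/r\rfloor$ consecutive intervals of length $r$. Comparing $t$ with $t^+$ gives $\|\bar Z_U-\theta\|\le\|\bar Z_U-\theta'\|$. As in (6), this forces $\|S_U\|>|U|\Delta_k/4$. The squared norms of the noise sums over these intervals therefore have average above $r^2\Delta^2/16$.

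The first $2N$ intervals of length $r$ after the deterministic point $t^+$ lie in $B_{k+1}$. Lemma A.2 and (1) bound the probability of the last event by $64Mv(r)/\Delta^2$. The left side is symmetric. Summing over $k$ gives $R\le C\Psi$. ∎

### A.8 Proof of Theorem 4.11

The upper bound is contained in Theorem 4.10. For the lower bound, put $q=m+1$ and $\lambda=\log(1/a)$, which is comparable to $\log(M/\Delta^2)$. Let $C_1\ge20$ be a sufficiently large absolute constant. We may assume $a\le(5C_1)^{-2}$, since otherwise $\lambda$ is bounded and Theorem 4.10 applies. We may also assume $ra^2\ge q$, since otherwise $\Psi\ge c$ and Theorem 4.10 again applies. In particular $v(r)=q/r$ and $v(\ell)=q/\ell$.

Say that KCPD *succeeds* if $\widehat K=K$ and all its errors are smaller than $r$.

**Step 1: restricting the tuning.** Take independent data with $Y_t=y_+$ with probability $a/2$ for $t\le\ell$, and $Y_t=y_-$ in all other cases. This law is in $\mathcal P$, with one change at $\ell$. With probability at least $1/2$, the number $X$ of occurrences of $y_+$ is at most $\ell a$.

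Success requires $\delta\le2\ell$. It also requires that a split into two segments $E$, each of length at least $\ell/2$, lower the cost by at least $\beta$. That reduction is at most $\sum_E|E|\|\bar Z_E-\phi(y_-)\|^2\le2D^2X^2/\ell$. So $R\ge1/2$ unless
$$
\delta\le2\ell\qquad\text{and}\qquad\beta\le2D^2\ell a^2, \tag{9}
$$
which we assume from now on.

**Step 2: uncorrelated noise with spikes.** For an integer $L\ge a^{-2}$, put
$$
n=Lq,\qquad A=C_1\max(La/\lambda,\sqrt L),\qquad\psi(s)=\frac As\,\mathbf 1\{4A\le|s|\le L\},
$$
with $\psi(0)=0$. Then $1\le A\le C_1La$, $|\psi|\le1/4$ and $\sum_s\psi(s)=0$. The classical bound $|\sum_{s=1}^j\sin(s\omega)/s|\le2$ shows that the Fourier transform of $\psi$ has modulus at most $8A$.

Let $p\le1/(512A^2)$. Make each site $j\in\mathbb Z$ active independently with probability $p$, and give it an independent uniform sign. Its *support* is $[j-L,j+L]$. Keep an active site if its support meets that of no other active site. Let $b$ be the sum of the signed translates $\pm\psi(\cdot-j)$ over kept sites. Then $|b_t|\le1/4$, and the covariance matrix $\Sigma$ of $b$ is Toeplitz with operator norm at most $64pA^2\le1/8$.

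Entrywise powers satisfy $\|\Sigma^{\circ j}\|\le\|\Sigma\|^j$. Hence the entrywise sine $\sin[2\pi\Sigma]$ has norm at most $\sinh(\pi/4)<1$, and
$$
\big(1+\sin(2\pi\Sigma_{00})\big)\mathrm{Id}-\sin[2\pi\Sigma]
$$
is a positive definite Toeplitz matrix with unit diagonal. Let $G$ be an independent centered Gaussian sequence with this covariance, and put $w=\frac12\mathrm{sign}(G)$. By the arcsine law, for $s\ne t$,
$$
\mathrm{Cov}(w_s,w_t)=\frac1{2\pi}\arcsin\mathrm{Cov}(G_s,G_t)=-\Sigma_{st}.
$$
So $b+w$ is uncorrelated, and the covariance matrix of $w$ is $(\frac14+\Sigma_{00})\mathrm{Id}-\Sigma\preceq\mathrm{Id}$.

Repeat every value of $b$ and $w$ exactly $q$ times and apply a common independent uniform shift modulo $q$, keeping the same names. Now $u=b+w$ is stationary, bounded by $3/4$, and uncorrelated beyond lag $m$. Use it to generate two-valued data as in A.6.

A site now occupies an interval $(z-q,z]$, and we call $z$ its *position*. Its support lies in $(z-2n,z+n]$. A kept positive spike at $z$ sums to $-H$ up to $z$ and to $H$ on $(z,z+n]$, where
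$$
H=qA\sum_{4A\le s\le L}\frac1s\ \ge\ qA\log\frac L{5A}\ \ge\ \frac{qA\lambda}2=\frac{C_1}2\max\big(na,\lambda\sqrt{nq}\big). \tag{10}
$$

Condition on the shift and on the activity and sign marks. The residuals $e_t=\zeta_t-f_t-b_t$ are then centered and bounded by $2$. Their sums $e_I=\sum_{t\in I}e_t$ satisfy $\mathbb Ee_I^2\le2q|I|$, since the independent signs contribute at most $|I|$ and $w$ contributes at most $q|I|$. Lemma A.1 applies with $M=1$ and $\Gamma\equiv q$. For an interval $J$ and $x\ge|J|a/200$, it gives the conditional bound
$$
\Pr\Big(\max_{I\subset J}|e_I|>2x\Big)\le\frac{Cq|J|\lambda^2}{x^2}, \tag{11}
$$
with $C$ independent of $C_1$.

**Step 3: a spike creates false changes.** Take $f=0$, $L=\lceil2\ell/q\rceil$ and $p=\min\{1/(512A^2),q/(4T)\}$. Then $2\ell\le n\le3\ell$. At most $2T/q$ sites have supports meeting $(0,T]$, and at least $T/(4q)$ have positions in $[4\ell,T-8\ell]$. So with probability at least $Tp/(16q)$, exactly one of the former is active, and it has positive sign and position $z\in[4\ell,T-8\ell]$.

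On this event put $I=(z,z+n]$, $I'=(z+n,z+2n]$ and $X=\sum_I\zeta_t-\sum_{I'}\zeta_t$. Conditionally, $X$ has mean $H$ and variance at most $8qn$. By (10) and Chebyshev's inequality, $X\ge H/2$ with conditional probability at least $1/2$.

In that case, cutting at $z$, $z+n$ and $z+2n$ is admissible by (9). Relative to the partition with no change point, it lowers the cost by at least
$$
\frac n2\|\bar Z_I-\bar Z_{I'}\|^2=\frac{D^2X^2}{8n}\ge\frac{C_1^2D^2na^2}{128}>3\beta .
$$
Hence $\widehat K\ne0$, and
$$
R\ge\frac{Tp}{32q}\ge c\min\Big\{1,\frac{Tq\lambda^2}{\ell^2a^2}\Big\}. \tag{12}
$$

**Step 4: a spike displaces a true change.** We may assume that $q\lambda^2/(\ell a^2)$ is below a small absolute constant, since otherwise (12) already gives $R\ge c$. Put $\tau_k=3k\ell$ for $0\le k\le\bar K$. Let $f$ start at $0$ and alternate between $0$ and $a$ at $\tau_1,\dots,\tau_{\bar K}$. Take $L=\lceil r/q\rceil$, so that $r\le n\le2r$, and $p=\min\{1/(512A^2),1/(30L\bar K)\}$.

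At most $15L\bar K$ sites have supports meeting $\bigcup_{k=0}^{\bar K}(\tau_k-n,\tau_k+5n]$. Let $F$ be the event that exactly one of them is active, and that it has positive sign and position $z\in(\tau_k+3n,\tau_k+4n]$ for some odd $k<\bar K$. There are at least $L\bar K/3$ such positions, so $\Pr(F)\ge L\bar Kp/12$.

Condition on a configuration in $F$. By (10), (11) and the choice of $C_1$, with probability at least $1/2$ both of the following hold for intervals $I\subset(0,T]$:
$$
|e_I|\le\ell a/10\ \ \text{ for all } I\subset(\tau_{k-1}-r,\tau_{k+1}+r],
$$
$$
|e_I|\le H/2\ \ \text{ for all } I\subset(\tau_k-n,\tau_k+4n].
$$

Suppose that they hold and that KCPD succeeds. Its $k$th and $(k+1)$st segments have length at least $2\ell$. No spike crosses their endpoints, so $b$ sums to zero on each. The averages $\theta,\theta'$ of $\zeta$ on these segments are therefore within $(2ra+\ell a/10)/(2\ell)<a/4$ of $0$ and $a$, respectively.

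On the other hand, the sum of $\zeta$ over $(\widehat\tau_k,z]$ is at most $4na-H+H/2<0$. Its average there is thus strictly closer to $\theta$ than to $\theta'$. By (4), moving $\widehat\tau_k$ to $z$ strictly lowers the cost. The move is admissible, because the shortened segment keeps length at least $3\ell-9r\ge2\ell\ge\delta$. This contradicts optimality, so
$$
R\ge\tfrac12\Pr(F)\ge c\min\Big\{1,\frac{\bar Kq\lambda^2}{ra^2}\Big\}.
$$
Together with (12), this proves the theorem. ∎
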